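\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{\Large The Logarithmic Sobolev Inequality for Marginals of Unbounded Spin Systems on the Lattice with Dominant Power Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
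We ask which marginals of a Gibbs measure satisfy the $q$ Logarithmic Sobolev inequality when the measure itself does not. We answer this for real spins on $\Z^d$ with phase $|x|^t$ and interaction $J|x-y|^r$, where $J>0$ is arbitrary, $1<t<p<r$, and $p$ is conjugate to $q\in(1,2]$. The Gibbs measure is taken as a limit with zero boundary conditions. Let $\sigma=r(p-t)/(r-t)$. The marginal on a set of sites $A$, finite or infinite, satisfies the inequality if and only if every ball of radius $R\ge1$ contains $O(R^{d-\sigma})$ points of $A$. We also determine the optimal constant up to a factor independent of $A$. In particular, there are chains with arbitrarily weak coupling for which the inequality holds uniformly for the single-site conditional measures and holds for every finite dimensional marginal, but fails in infinite volume.
\end{abstract}

\section{Introduction}

This paper concerns the $q$ Logarithmic Sobolev inequality (LS$_q$) for the marginals of a Gibbs measure with unbounded spins. A marginal can satisfy the inequality when the whole measure does not, because the spins that have been integrated out help to confine the remaining ones. Our aim is to find exactly the sets of sites for which this happens, in the case of power potentials.

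For interactions with bounded mixed second derivative, the Log-Sobolev inequality in infinite volume is treated in \cite{Z}, \cite{Y}, \cite{BH} and \cite{OR}. For the inequalities with $q<2$ see \cite{BL} and \cite{BZ}. Interactions with unbounded mixed derivative were considered by Papageorgiou in \cite{Pa}, where (LS$_q$) for a Gibbs measure $\nu$ on $\R^{\Z}$ is derived from four hypotheses:
\begin{itemize}
\item[(H0)] the single-site measures satisfy (LS$_q$) uniformly in the boundary conditions;
\item[(H1)] the marginals of $\nu$ on five consecutive sites satisfy (LS$_q$);
\item[(H2)] the interaction $V$ and $|\nabla V|^q$ have an exponential moment under $\nu$;
\item[(H3)] the coupling is small.
\end{itemize}
The examples proposed there have phase $|x|^t$ and interaction $|x-y|^r$, with $t\geq p=q/(q-1)$ and $t>r$. Sufficient conditions on $\Z^d$ are given in \cite{IP}, where the phase dominates the interaction, and in \cite{KP}, where the single-site measure without interaction is assumed to satisfy the inequality.

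At the end of \cite{Pa} it is observed that an interaction can produce (H0) from a phase which is too weak to give (LS$_q$) by itself. For power potentials this occurs when $t<p<r$. Together with (H1), the observation suggests a question which we have not found in the literature. \emph{When the phase is too weak and the interaction dominates, on which sets of sites does the marginal satisfy (LS$_q$), and with what constant?}

For $1<t<p<r$ and positive coupling we show that the set must have codimension at least $\sigma=r(p-t)/(r-t)$, at all scales and locations. The exponent has a simple origin. Raising the spins in a ball $B$ of radius $R$ to height $L$ costs an energy of order $R^d(L^t+(L/R)^r)$, and the two terms balance at $L=R^{r/(r-t)}$. The inequality (LS$_q$) on $A$ requires this cost to be at least of order $|A\cap B|L^p$, which means $|A\cap B|=O(R^{d-\sigma})$. Theorem \ref{main} shows that this obstruction determines the constant for every $A$.

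The effect of an interaction of high power on the tail of one spin is known for massless gradient fields. Magazinov and Peled \cite{MP} prove such tail bounds, with exponents depending on $d$, and they also report earlier unpublished work of E.~Milman and Sodin. For $q=2$, the recent preprint \cite{O} bounds the Log-Sobolev constant of any log-concave measure by the subgaussian constant of its linear functionals. This would reduce our upper bound for $q=2$ to an estimate on the Laplace transform. It does not address $q<2$, and we do not use it.

The proof combines a trace inequality on the lattice with a transport inequality. The trace inequality is a discrete relative of those of Adams \cite{A} and Maz'ya \cite{Ma}, and is proved with Maz'ya's truncation method. For $t\ge2$ the transport inequality is the usual consequence of uniform convexity (\cite{BL}, \cite{C1}). The main work is for $t<2$, which includes every case with $q=2$. There the convexity of the Hamiltonian degenerates wherever the field is high and flat, and we recover the loss from the Jacobian of the Brenier map. This use of the Jacobian goes back to \cite{T} and \cite{BK} on the line. In \cite{C2} it is combined with the Cheeger inequality in $\R^n$, which controls a function of the Euclidean norm of the displacement. We need a sum over sites instead. To obtain it we integrate by parts along dilations, as in the $U$-bounds of \cite{HZ}, but localised around each site at a scale chosen by the configuration.

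We work in the following setting.

\textit{The Lattice.} On $\Z^d$, $d\geq1$, we write $i\sim j$ for nearest neighbours and $|i|$ for the supremum norm, and we set $B(i,R)=\{j:|j-i|\le R\}$. The average of a function $g$ over a finite set $B$ is denoted by $[g]_B$. For $u:\Z^d\to\R$ we define
$$(Du)_j=\Big(\sum_{k\sim j}|u_j-u_k|^r\Big)^{1/r},\qquad (\cM u)_i=\sup_{R\ge0}\,[\,|u|\,]_{B(i,R)}.$$
Vectors in $\R^\Lambda$, $\Lambda\subset\Z^d$, are extended by zero outside $\Lambda$.

\textit{The Local Specification.} For a finite set $\Lambda$ and $\omega\in\R^{\Z^d}$ let
$$\E^{\Lambda,\omega}(dx_\Lambda)=\frac{e^{-H^{\Lambda,\omega}}dx_\Lambda}{Z^{\Lambda,\omega}},\qquad
H^{\Lambda,\omega}=\sum_{i\in\Lambda}|x_i|^t+J\sum_{\substack{\{i,j\}:\ i\sim j\\ \{i,j\}\cap\Lambda\ne\emptyset}}|x_i-x_j|^r,$$
where $x_j=\omega_j$ for $j\notin\Lambda$.

\textit{The Gibbs Measure and its Marginals.} We denote by $\nu$ any weak limit point of $\E^{\Lambda,0}$ as $\Lambda\uparrow\Z^d$. We will see in Section 2 that limit points exist and solve the DLR equations $\nu\E^{\Lambda,\cdot}=\nu$. The results hold for each of them, and we do not discuss uniqueness. The marginal of $\nu$ on $A\subset\Z^d$ is denoted by $\nu_A$.

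\textit{The $q$ Log-Sobolev Inequality.} Let $C^1_b$ be the class of bounded $C^1$ functions of finitely many spins with bounded gradient, and let $|\nabla f|^q=\sum_i|\nabla_if|^q$, where $\nabla_i=\partial/\partial x_i$. We define $C_{LS}(A)\in[0,\infty]$ as the least constant such that
$$\nu\Big(|f|^q\log\frac{|f|^q}{\nu|f|^q}\Big)\le C_{LS}(A)\,\nu|\nabla f|^q$$
for all $f\in C_b^1$ depending only on spins in $A$. Thus $\nu_A$ satisfies (LS$_q$) when $C_{LS}(A)<\infty$.

\begin{rem}\label{lattice}
Two classical facts on the lattice will be used. The maximal operator $\cM$ is bounded on $\ell^s(\Z^d)$ for every $s>1$. For every lattice cube $Q$ and every $s\geq1$, the discrete Poincar\'e inequality states that
\begin{equation}\label{poincare}
\big[\,|u-[u]_Q|^s\big]_Q\le C(d,s)\,(\diam Q)^s\,[(Du)^s]_Q .
\end{equation}
\end{rem}

\begin{rem}\label{brenier}
We will also use the following identity; see \cite[Fact 7 and formula (20)]{C2}. Let $\mu$ be a probability measure on $\R^n$ proportional to $e^{-U}dy$, where $U$ is $C^1$ and $y,\nabla U\in L^2(\mu)$. Call a probability measure $\rho$ \emph{admissible} if it has a continuous positive density and a finite second moment. Let $T(y)=y+u(y)$ be the Brenier map from $\mu$ to $\rho$; we call $u$ the \emph{displacement}. Then $u\in W^{1,1}_{loc}$, the matrix $\nabla u$ is almost everywhere symmetric with eigenvalues larger than $-1$, its trace is $\mu$-integrable, and the relative entropy is
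\begin{equation}\label{identity}
\cH(\rho|\mu)=\mu\big(b_U(y,u)\big)+\mu\big(\tr\Phi(\nabla u)\big).
\end{equation}
Here
$$b_U(y,u)=U(y+u)-U(y)-\nabla U(y)\cdot u,\qquad \Phi(s)=s-\log(1+s)\ge0.$$
Since $I+\nabla u$ is nonnegative, every entry of $\nabla u$ is in $L^1(\mu)$. The Brenier map from $\rho$ to $\mu$ is almost everywhere the inverse of $T$ \cite[Theorem 2.12]{V}.
\end{rem}

\section{The Main Result}

\noindent\textbf{Hypothesis.} Throughout the paper $q\in(1,2]$, $\frac1p+\frac1q=1$, and
\begin{equation}\label{hyp}
1<t<p<r,\qquad J>0.
\end{equation}
In particular $r>2$. The letters $c,C$ denote positive constants which may change from line to line and depend only on $d,q,t,r,J$. Any further dependence is shown by a subscript. We write $a\asymp b$ when $ca\le b\le Ca$.

Define
$$\sigma=\frac{r(p-t)}{r-t}\in(0,r),\qquad K(A)=\sup_{i\in\Z^d,\ R\ge1}\frac{|A\cap B(i,R)|}{R^{d-\sigma}} .$$

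\begin{theorem}\label{main}
Assume \eqref{hyp}, and let $\nu$ be a limit point of the measures $\E^{\Lambda,0}$. For every nonempty set $A\subset\Z^d$, finite or infinite,
$$c\,K(A)^{q-1}\le C_{LS}(A)\le C\,K(A)^{q-1}.$$
In particular $\nu_A$ satisfies (LS$_q$) if and only if $K(A)<\infty$.
\end{theorem}

The proof rests on two propositions about the cost
$$\cE(u)=\sum_{i\in\Z^d}\theta(u_i)+\sum_{i\in\Z^d}(Du)_i^r,\qquad
\theta(s)=\begin{cases}(1+s^2)^{t/2}-1&\text{if }t<2,\\ |s|^t&\text{if }t\ge2.\end{cases}$$

\begin{proposition}\label{transport}
Assume \eqref{hyp}. Let $\Lambda$ be finite, let $\mu=\E^{\Lambda,0}$, and let $u$ be the displacement from $\mu$ to an admissible measure $\rho$ on $\R^\Lambda$. Then
$$\mu\big(\cE(u)\big)\le C\,\cH(\rho|\mu).$$
\end{proposition}

\begin{proposition}\label{trace}
Assume \eqref{hyp}. If $K(A)<\infty$, then every finitely supported $u:\Z^d\to\R$ satisfies
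$$\sum_{i\in A}|u_i|^p\le C\,K(A)\,\cE(u).$$
\end{proposition}

Proposition \ref{trace} is proved in Section 3 and Proposition \ref{transport} in Section 4. The passage from transport to (LS$_q$) is the known argument of \cite{C1}, which we include in the form needed here.

\begin{lemma}\label{toLS}
Let $\mu$ be as in Remark \ref{brenier}, with $U$ convex, and let $A$ be a set of coordinates. Suppose that for some $K<\infty$ the displacement to every admissible $\rho$ satisfies $\mu\sum_{i\in A}|u_i|^p\le K\cH(\rho|\mu)$. Then the marginal of $\mu$ on $A$ satisfies (LS$_q$) with constant $q^qK^{q-1}$.
\end{lemma}

\begin{proof}
Let $\rho=e^F\mu$ be a probability measure, where $F\in C_b^1$ depends only on the coordinates in $A$. Let $S=T^{-1}$. We apply \eqref{identity} with the roles of $\mu$ and $\rho$ exchanged, so with potential $U-F$. Since $b_U\geq0$ and $\Phi\ge0$, we get
$$-\mu F=\cH(\mu|\rho)\ge-\rho\big(b_F(x,Sx-x)\big)=-\mu F+\rho F+\rho\big(\nabla F\cdot(Sx-x)\big).$$
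Hence, by H\"older's inequality,
\begin{equation}\label{hwi}
\cH(\rho|\mu)=\rho F\le\mu\big(\nabla F(Ty)\cdot u(y)\big)\le\big(\rho|\nabla F|^q\big)^{1/q}\big(K\cH(\rho|\mu)\big)^{1/p}.
\end{equation}
Therefore $\cH(\rho|\mu)\le K^{q-1}\rho|\nabla F|^q$. It remains to take $e^F$ proportional to $(f^2+\epsilon)^{q/2}$ and to let $\epsilon\to0$.
\end{proof}

\noindent\textit{\textbf{Proof of Theorem \ref{main}.}}

\textit{Step 1: moments and existence of $\nu$.} Let $\mu=\E^{\Lambda,0}$, let $i\in\Lambda$, and let $\rho$ be proportional to $e^{sx_i}\mu$. This measure is admissible and has finite entropy, because $t>1$. By symmetry $\mu x_i=0$. Since $|u_i|\le C(1+\theta(u_i))$, Proposition \ref{transport} gives $|\rho x_i|\le C_0(1+\cH(\rho|\mu))$. For $s=\pm1/C_0$ we obtain
$$\log\mu e^{sx_i}=s\,\rho x_i-\cH(\rho|\mu)\le1.$$
The measures $\E^{\Lambda,0}$ are therefore tight, and every limit point satisfies
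\begin{equation}\label{moments}
\sup_i\nu|x_i|^r\le C.
\end{equation}
By dominated convergence the kernels $\E^{\Lambda,\omega}$ preserve bounded continuous local functions. Hence the DLR equations pass to the limit.

\textit{Step 2: the upper bound.} Suppose that $K(A)<\infty$. Propositions \ref{transport} and \ref{trace} give
$$\mu\sum_{i\in A\cap\Lambda}|u_i|^p\le CK(A)\,\cH(\rho|\mu).$$
By Lemma \ref{toLS}, the marginal of $\E^{\Lambda,0}$ on $A\cap\Lambda$ satisfies (LS$_q$) with constant $CK(A)^{q-1}$. For a fixed $f\in C_b^1$ all the integrands in the inequality are bounded, continuous and local, so the inequality holds for $\nu$.

\textit{Step 3: the lower bound.} Suppose that $\nu_A$ satisfies (LS$_q$) with a constant $\mathfrak C\in(0,\infty)$. Fix $i$ and $R\ge1$, and set
$$m=|A\cap B(i,R)|,\qquad g(x)=\sum_{j\in A\cap B(i,R)}x_j .$$
We first use Herbst's argument. The function $g_n=n\tanh(g/n)$ satisfies $|\nabla g_n|^q\le m$. The inequality applied to $f=e^{sg_n/q}$ gives
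$$\frac{d}{ds}\Big(\frac1s\log\nu e^{sg_n}\Big)\le\mathfrak C\,q^{-q}\,m\,s^{q-2}.$$
We integrate from $0$ and let $n\to\infty$, using \eqref{moments} and Fatou's lemma. With $C_1=q^{-q}/(q-1)$ this yields
\begin{equation}\label{herbst}
\log\nu e^{s(g-\nu g)}\le C_1\mathfrak C\,m\,s^q,\qquad s>0.
\end{equation}

Now let $L=R^{r/(r-t)}$, so that $(L/R)^r=L^t\geq1$, and define
$$v_j=L\min\big\{1,\,(2-|j-i|/R)_+\big\}.$$
Let $\Delta(x)$ be the change of the energy when $x$ is replaced by $x+v$. It involves at most $CR^d$ sites and bonds. Since $|v_j|\le L$ and $|v_j-v_k|\le L/R$ for $j\sim k$, \eqref{moments} gives $\nu|\Delta|\le CR^dL^t$. By the DLR equation and a translation of the variables,
$$\nu e^{sg}=\nu\big(e^{sg(x+v)-\Delta(x)}\big).$$
As $g(x+v)=g(x)+Lm$, Jensen's inequality and \eqref{herbst} imply
$$sLm\le C_1\mathfrak C\,m\,s^q+CR^dL^t.$$
The choice $s=(L/(2C_1\mathfrak C))^{p-1}$ gives $mL^{p-t}\le C\,\mathfrak C^{p-1}R^d$. Since $L^{p-t}=R^\sigma$, the supremum over $i$ and $R$ yields $K(A)\le C\,\mathfrak C^{p-1}$. This is the lower bound, because $(p-1)(q-1)=1$. \qed

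\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main} the following hold.
\begin{itemize}
\item[(a)] If $\sigma>d$, no marginal on a nonempty set satisfies (LS$_q$). If $\sigma\le d$, every finite dimensional marginal does, and
$$C_{LS}(\{1,\dots,N\}^d)\asymp N^{\sigma(q-1)}.$$
\item[(b)] For $0\le k\le d$, the marginal on $\Z^k\times\{0\}^{d-k}$ satisfies (LS$_q$) if and only if $d-k\ge\sigma$. In particular $\nu$ does not satisfy (LS$_q$).
\item[(c)] Hypothesis (H0) holds. Consequently, if $d=1$ and $\frac{(p-1)r}{r-1}\le t<p$, then for every $J>0$ both (H0) and (H1) hold, while $\nu$ does not satisfy (LS$_q$).
\end{itemize}
\end{corollary}

\begin{proof}
If $\sigma>d$ and $A\neq\emptyset$, then $K(A)=\infty$. If $\sigma\le d$, then $K(A)\le|A|$, and for the cube $K(A)\asymp\sup_{R\geq1}\min\{R,N\}^dR^{\sigma-d}=N^\sigma$. For the set in (b) we have $K(A)\asymp\sup_{R\geq1}R^{k+\sigma-d}$. This proves (a) and (b).

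For (c), let $\chi$ be smooth, compactly supported and equal to $1$ near $0$, and let $\psi(z)=\delta z^2\chi(z)$. For small $\delta>0$ the second derivative of $J|z|^r+\psi(z)$ is at least $c(1+|z|^{r-2})$. Fix a neighbour $j$ of $i$ and set
$$U(x)=H^{\{i\},\omega}(x)+\psi(x-\omega_j).$$
The remaining terms of $H^{\{i\},\omega}$ are convex. Hence $b_U(y,u)\ge c(u^2+|u|^r)\ge c|u|^p$, uniformly in $\omega$. By \eqref{identity} and Lemma \ref{toLS}, the measure proportional to $e^{-U}$ satisfies (LS$_q$) uniformly in $\omega$. Removing the bounded perturbation $\psi$ multiplies the constant by at most $e^{\sup\psi-\inf\psi}$, by the argument of \cite{HS}. This proves (H0). Finally, the condition $t\geq(p-1)r/(r-1)$ is equivalent to $\sigma\le1$.
\end{proof}

The interval for $t$ in (c) is nonempty for every $q\in(1,2]$ and every $r>p$.

\section{Proof of Proposition \ref{trace}}

We start with two consequences of \eqref{poincare}. They will also be needed in Sections 4 and 5.

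\begin{lemma}\label{sobolev}
Let $u:\Z^d\to\R$, $i\in\Z^d$, $R\ge1$ and $B=B(i,R)$.
\begin{itemize}
\item[(a)] We have
$$|u_i|\le C\sum_{m\ge0:\ 2^m\le R}2^m[Du]_{B(i,2^m)}+C\,[\,|u|\,]_B .$$
\item[(b)] For every $\epsilon\in(0,1]$,
$$[\,|u|^r]_B\le C(\epsilon R)^r[(Du)^r]_B+C_\epsilon\,[\,|u|^t]_B^{r/t}.$$
\end{itemize}
\end{lemma}

\begin{proof}
For (a), let $2^n\le R<2^{n+1}$ and consider the chain
$$\{i\}\subset B(i,1)\subset B(i,2)\subset\dots\subset B(i,2^n).$$
Consecutive sets have comparable cardinalities. By \eqref{poincare} with $s=1$, the averages of $u$ over $B(i,2^m)$ and over the preceding set differ by at most $C2^m[Du]_{B(i,2^m)}$. The last average is at most $C[\,|u|\,]_B$ in absolute value.

For (b), cover $B$ by lattice cubes $Q\subset B$ with $\lceil\epsilon R\rceil$ points on each side, so that no point lies in more than $2^d$ of them. Then $\diam Q\le\epsilon R$, and \eqref{poincare} gives
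$$\sum_{j\in Q}|u_j|^r\le C(\epsilon R)^r\sum_{j\in Q}(Du)_j^r+C|Q|\,[\,|u|^t]_Q^{r/t}.$$
Since $[\,|u|^t]_Q\le C\epsilon^{-d}[\,|u|^t]_B$, the claim follows by summing over $Q$.
\end{proof}

\noindent\textit{\textbf{Proof of Proposition \ref{trace}.}} We may assume that $A\neq\emptyset$, so that $K=K(A)\ge1$. For $g\ge0$ and $R\ge1$, Jensen's inequality gives
$$\sum_{i\in A}[g]_{B(i,R)}^r\le CR^{-d}\sum_jg_j^r\,|A\cap B(j,R)|\le CKR^{-\sigma}\sum_jg_j^r.$$
We take the $\ell^r(A)$ norm in Lemma \ref{sobolev}(a) and apply this bound to each term. Since $\sigma<r$, we have $\sum_{2^m\le R}2^{m(1-\sigma/r)}\le CR^{1-\sigma/r}$. Therefore, for every finitely supported $v$ and every $R\geq1$,
\begin{equation}\label{additive}
\sum_{i\in A}|v_i|^r\le CKR^{-\sigma}\Big(R^r\sum_j(Dv)_j^r+\sum_j|v_j|^r\Big).
\end{equation}
For $\lambda\in\{1,2,4,\dots\}$ we apply \eqref{additive} with
$$v=v^\lambda=\min\big\{(|u|-\lambda/2)_+,\,\lambda/2\big\},\qquad R=\lambda^{1-t/r}.$$
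Then $R^r=\lambda^{r-t}$ and $R^\sigma=\lambda^{p-t}$. After multiplication by $\lambda^{p-r}$ we obtain
\begin{equation}\label{level}
\lambda^p\,\big|\{i\in A:|u_i|\ge\lambda\}\big|\le CK\Big(\sum_j(Dv^\lambda)_j^r+\lambda^t\,\big|\{j:|u_j|>\lambda/2\}\big|\Big).
\end{equation}
The intervals $(\lambda/2,\lambda)$ are disjoint. Hence $\sum_\lambda|v_j^\lambda-v_k^\lambda|\le|u_j-u_k|$, and so $\sum_\lambda(Dv^\lambda)_j^r\le(Du)_j^r$. Summing \eqref{level} over $\lambda$ gives
$$\sum_{i\in A:\ |u_i|\ge1}|u_i|^p\le CK\Big(\sum_j(Du)_j^r+\sum_{j:\ |u_j|>1/2}|u_j|^t\Big)\le CK\,\cE(u).$$
At the remaining sites $|u_i|<1$, and there $|u_i|^p\le C\theta(u_i)$ because $p\ge\max\{2,t\}$. \qed

\section{Proof of Proposition \ref{transport}}

In this section and the next, $\Lambda$ is fixed, $\mu=\E^{\Lambda,0}$, and
$$H(y)=H^{\Lambda,0}(y)=\sum_{j\in\Z^d}\Big(|y_j|^t+\frac J2(Dy)_j^r\Big),\qquad y\in\R^\Lambda.$$
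We also set $a=1-t/r\in(0,1)$.

For every exponent $s>1$ and all real $y$ and $u\neq0$,
$$b_{|\cdot|^s}(y,u)\ge c_s\,u^2(|y|+|u|)^{s-2}.$$
Indeed, by homogeneity we may take $|y|+|u|=1$. On this set $b_{|\cdot|^s}(y,u)/u^2$ is continuous and positive for $u\ne0$, and it tends to $s(s-1)/2$ as $u\to0$. Applying the bound with $s=t$ and with $s=r>2$, we get
\begin{equation}\label{bregman}
b_H(y,u)\ge c\sum_i\beta_i+c\sum_i(Du)_i^r,\qquad \beta_i=u_i^2(|y_i|+|u_i|)^{t-2},
\end{equation}
with $\beta_i=0$ when $u_i=0$.

If $t\ge2$, then $\beta_i\ge\theta(u_i)$, and Proposition \ref{transport} follows from \eqref{identity} and \eqref{bregman}. From now on we assume that $1<t<2$. In this case $\beta_i$ is much smaller than $\theta(u_i)$ when $|y_i|$ is large compared with $1+|u_i|$. The next lemma attaches to each site a height $L_i$, which measures the size of the field around it, and a vector field $X_i$, along which the energy increases when that height is large.

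\begin{lemma}\label{fields}
There is a constant $\kappa\ge1$, depending only on $d,t,r,J$, with the following property. For each $i\in\Lambda$ there are a $C^1$ function $L_i:\R^\Lambda\to[1,\infty)$ of polynomial growth and a $C^1$ vector field $X_i=(X_{ij})_{j\in\Lambda}$ such that, at every $y\in\R^\Lambda$:
\begin{itemize}
\item[(a)] $[\,|y|^t]_{B(i,\kappa\lambda^a)}\le C\lambda^t$ for every $\lambda\ge L_i$;
\item[(b)] $X_i\cdot\nabla H\ge c-CL_i^{-t}$;
\item[(c)] $|\dv X_i|+|X_i\cdot\nabla\log L_i|\le CL_i^{-t}$;
\item[(d)] the matrix $(L_i^{t-1}X_{ij})_{i,j\in\Lambda}$ has norm at most $C$ on $\ell^2(\Lambda)$.
\end{itemize}
\end{lemma}

Lemma \ref{fields} is proved in Section 5. The bound on the operator norm in (d) is needed because $\Phi$ grows only linearly. It is used through the following lemma.

\begin{lemma}\label{young}
Let $S$ be a symmetric matrix with eigenvalues larger than $-1$, and let $M$ be a matrix of the same size with operator norm at most $1/2$. Then
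$$\sum_{i,j}M_{ij}S_{ij}\le\tr\Phi(S)+\sum_{i,j}M_{ij}^2.$$
\end{lemma}

\begin{proof}
For $|m|\le1/2$,
$$\sup_{s>-1}\big(ms-\Phi(s)\big)=-m-\log(1-m)\le m^2.$$
Let $(v_k)$ be an orthonormal basis with $Sv_k=s_kv_k$, and let $m_k=v_k\cdot Mv_k$. Then $|m_k|\le1/2$ and $\sum_km_k^2\le\sum_{i,j}M_{ij}^2$. The left hand side of the claim equals $\sum_km_ks_k$, and the lemma follows.
\end{proof}

\noindent\textit{\textbf{Proof of Proposition \ref{transport} for $t<2$.}} Write $h=\cH(\rho|\mu)$. By \eqref{identity} and \eqref{bregman},
\begin{equation}\label{budget}
\mu\Big(\sum_i\beta_i+\sum_i(Du)_i^r+\tr\Phi(\nabla u)\Big)\le Ch .
\end{equation}
It remains to bound $\mu\sum_i\theta(u_i)$. We treat separately the sites with $|u_i|\le L_i$ and those with $|u_i|>L_i$.

\textit{Step 1: displacements below the local height.} For $L\geq1$ define
$$G(s,L)=\frac{L^t\,\theta(s)}{L^t+\theta(s)},\qquad g_i(y)=G\big(u_i(y),L_i(y)\big).$$
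We have $\theta(s)\asymp\min\{s^2,|s|^t\}$ and $|\theta'(s)|\asymp\min\{|s|,|s|^{t-1}\}$. Thus $(\theta')^2\le C\theta$ and $|\theta'|\le C(L^t+\theta)^{1-1/t}$. Since $\partial_sG=\theta'L^{2t}(L^t+\theta)^{-2}$ and $L\partial_LG=tG\theta/(L^t+\theta)$, it follows that
\begin{equation}\label{G}
|\partial_sG|\le CL^{t-1},\qquad(\partial_sG)^2\le CG,\qquad0\le L\,\partial_LG\le tG .
\end{equation}
By Lemma \ref{fields}(d), each row satisfies $\|X_i\|_2\le CL_i^{1-t}\le C$. Define $M_{ij}=\partial_sG(u_i,L_i)X_{ij}$. By \eqref{G} and Lemma \ref{fields}(d),
\begin{equation}\label{M}
\|M\|_{\ell^2\to\ell^2}\le C,\qquad\sum_{i,j}M_{ij}^2\le C\sum_ig_i .
\end{equation}
The function $g_i$ is in $W^{1,1}_{loc}$, and
$$X_i\cdot\nabla g_i=\sum_jM_{ij}\nabla_ju_i+L_i\,\partial_LG(u_i,L_i)\;X_i\cdot\nabla\log L_i .$$
Integration by parts gives
\begin{equation}\label{ibp}
\mu\big(g_i\,(X_i\cdot\nabla H-\dv X_i)\big)=\mu\big(X_i\cdot\nabla g_i\big).
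\end{equation}
To justify \eqref{ibp}, insert a smooth cutoff $\chi(y/n)$ and let $n\to\infty$. Dominated convergence applies because $g_i\le L_i^t$ and $\nabla H$ have polynomial growth, $\nabla u\in L^1(\mu)$, and $X_i$, $\dv X_i$, $X_i\cdot\nabla\log L_i$ and $M$ are bounded.

We sum \eqref{ibp} over $i\in\Lambda$ and use \eqref{G} with Lemma \ref{fields}(b) and (c). This gives
$$c\,\mu\sum_ig_i\le C\mu\sum_iL_i^{-t}g_i+\mu\sum_{i,j}M_{ij}\nabla_ju_i .$$
For small $\delta>0$ we can apply Lemma \ref{young} to $\delta M$ and $\nabla u$. By \eqref{M}, the last term is then at most
$$\delta^{-1}\mu\big(\tr\Phi(\nabla u)\big)+C\delta\,\mu\sum_ig_i .$$
The quantity $\mu\sum_ig_i$ is finite. Choosing $\delta$ small and a constant $L_0\geq1$ large, we obtain
$$\mu\sum_ig_i\le C\mu\big(\tr\Phi(\nabla u)\big)+C\mu\sum_ig_i\mathbf 1_{\{L_i\le L_0\}}.$$
If $L_i\le L_0$, then Lemma \ref{fields}(a) with $\lambda=L_0$ gives $|y_i|\le C$, and therefore $g_i\le\theta(u_i)\le C\beta_i$. By \eqref{budget} we conclude that $\mu\sum_ig_i\le Ch$.

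When $|u_i|\le L_i$ we have $\theta(u_i)\le|u_i|^t\le L_i^t$, so that $\theta(u_i)\le2g_i$. Hence
\begin{equation}\label{small}
\mu\sum_{i\in\Lambda}\theta(u_i)\mathbf 1_{\{|u_i|\le L_i\}}\le Ch .
\end{equation}

\textit{Step 2: displacements above the local height.} Fix $y$ and a site $i\in\Lambda$ with $\lambda:=|u_i|>L_i$, and let $B=B(i,\kappa\lambda^a)$. By Lemma \ref{fields}(a), $[\,|y|\,]_B\le C\lambda$. For every $\delta>0$ and every $j$,
$$|u_j|\le\delta|y_j|+C_\delta\,\beta_j^{1/t},$$
because $|u_j|>\delta|y_j|$ implies $\beta_j\ge(1+1/\delta)^{t-2}|u_j|^t$. Lemma \ref{sobolev}(a) now gives
$$\lambda\le C\lambda^a(\cM Du)_i+C_\delta(\cM\beta^{1/t})_i+C\delta\lambda .$$
We fix $\delta$ so that the last term is at most $\lambda/2$. One of the other two terms is then at least $\lambda/4$. Since $1-a=t/r$, in both cases
$$\theta(u_i)\le\lambda^t\le C(\cM Du)_i^r+C(\cM\beta^{1/t})_i^t .$$
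The operator $\cM$ is bounded on $\ell^r$ and on $\ell^t$. Therefore
$$\sum_{i\in\Lambda}\theta(u_i)\mathbf 1_{\{|u_i|>L_i\}}\le C\sum_j(Du)_j^r+C\sum_j\beta_j .$$
Integrating this bound and using \eqref{budget} and \eqref{small} completes the proof. \qed

\section{Proof of Lemma \ref{fields}}

Let $r'=r/(r-1)<2$. Since $t>1$, we can fix $\gamma$ with
\begin{equation}\label{gamma}
r'<\gamma<\frac{rt}{r-t}=\frac ta .
\end{equation}
Fix $i\in\Lambda$. For a scale $w>0$ define
$$\tau_j=1+\frac{|j-i|}w,\qquad\eta_j=\tau_j^{-d-\gamma},\qquad\langle g\rangle_w=w^{-d}\sum_{j\in\Z^d}\eta_jg_j .$$
Direct differentiation gives
\begin{equation}\label{scale}
w\,\partial_w(w^{-d}\eta_j)=w^{-d}\eta_j\Big(\gamma-\frac{d+\gamma}{\tau_j}\Big)\le\gamma\,w^{-d}\eta_j .
\end{equation}
Suppose that $w\ge1$, and let $B_n=B(i,2^nw)$. Comparing the coefficients of $g_j$, we find that for $g\ge0$
\begin{equation}\label{dyadic}
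\langle g\rangle_w\asymp\sum_{n\ge0}2^{-n\gamma}[g]_{B_n},\qquad
\langle\tau^{-r}g\rangle_w\asymp\sum_{n\ge0}2^{-n(\gamma+r)}[g]_{B_n}.
\end{equation}
For $j\sim k$ we have $|\tau_j-\tau_k|\le1/w\le1$, and so
\begin{equation}\label{weights}
\tau_k\asymp\tau_j,\qquad\eta_k\asymp\eta_j,\qquad|\eta_j-\eta_k|\le\frac{C\eta_j}{w\tau_j}.
\end{equation}

Let $\kappa\geq1$ be a parameter. Until it is chosen, all constants are independent of it. Set
$$e_j=|y_j|^t+(Dy)_j^r,\qquad w(L)=\kappa L^a,\qquad\Psi(L,y)=L^{-t}\big(1+\langle e\rangle_{w(L)}\big).$$
The function $\Psi$ is $C^1$ on $(0,\infty)\times\R^\Lambda$, and $\Psi(1,y)\ge1$. By \eqref{scale} and \eqref{gamma},
\begin{equation}\label{monotone}
L\,\partial_L\log\Psi\le-(t-a\gamma)<0 .
\end{equation}
There is therefore a unique $L_i(y)\ge1$ with $\Psi(L_i(y),y)=1$. It is $C^1$ by the implicit function theorem. It has polynomial growth because $L_i^t\le1+C\max_je_j$.

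From now on we write $L=L_i(y)$ and $w=w(L)$, and we evaluate $\tau$, $\eta$ and $\langle\cdot\rangle$ at this scale. Thus
\begin{equation}\label{fixed}
\langle e\rangle=L^t-1,\qquad(L/w)^r=\kappa^{-r}L^t .
\end{equation}
The vector field is the localised dilation
$$X_{ij}=L^{-t}w^{-d}\eta_j\,y_j,\qquad j\in\Lambda .$$
The error caused by the localisation will be measured by
$$\cR=\big\langle(w\tau)^{-r}|y|^r\big\rangle .$$

\begin{lemma}\label{errors}
For every $\epsilon\in(0,1]$ and every $v\in\R^\Lambda$,
\begin{align}
\cR&\le(C\epsilon^r+C_\epsilon\kappa^{-r})\,L^t,\label{R}\\
\big\langle|y|\,|v|\big\rangle&\le C\kappa L\,\big(\cM|v|^{r'}\big)_i^{1/r'}.\label{row}
\end{align}
\end{lemma}

\begin{proof}
Let $E_n=[e]_{B_n}$. By \eqref{dyadic} and \eqref{fixed} we have $\sum_n2^{-n\gamma}E_n\le CL^t$, and in particular $E_n\le C2^{n\gamma}L^t$. Lemma \ref{sobolev}(b) gives
\begin{equation}\label{yr}
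[\,|y|^r]_{B_n}\le C(\epsilon2^nw)^rE_n+C_\epsilon2^{n\gamma r/t}L^r .
\end{equation}
Inserting this in the second formula of \eqref{dyadic}, we get
$$\cR\le C\epsilon^r\sum_n2^{-n\gamma}E_n+C_\epsilon(L/w)^r\sum_n2^{n(\gamma r/t-\gamma-r)} .$$
The last series converges by the upper bound in \eqref{gamma}. Together with \eqref{fixed}, this proves \eqref{R}.

For \eqref{row}, take $\epsilon=1$ in \eqref{yr}. Since $wL^{t/r}=\kappa L$,
$$[\,|y|^r]_{B_n}^{1/r}\le C\kappa L\big(2^{n(1+\gamma/r)}+2^{n\gamma/t}\big).$$
By \eqref{dyadic} and H\"older's inequality on each $B_n$,
$$\big\langle|y|\,|v|\big\rangle\le C\kappa L\,\big(\cM|v|^{r'}\big)_i^{1/r'}\sum_n\big(2^{n(1-\gamma/r')}+2^{-n\gamma(1-1/t)}\big).$$
This series converges because $\gamma>r'$ and $t>1$.
\end{proof}

\noindent\textit{\textbf{Proof of Lemma \ref{fields}.}}

(a) If $\lambda\ge L$, then $\Psi(\lambda,y)\le1$ by \eqref{monotone}. Hence $\langle e\rangle_{w(\lambda)}\le\lambda^t$, and the claim follows from the term $n=0$ in \eqref{dyadic}.

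(b) For numbers $\zeta=(\zeta_j)_{j\in\Z^d}$, let $\partial_\zeta=\sum_{j\in\Lambda}\zeta_jy_j\nabla_j$ be the directional derivative at the given point $y$. Since $y$ vanishes outside $\Lambda$, for all $j\sim k$ in $\Z^d$ we have
\begin{equation}\label{dilation}
\begin{aligned}
\partial_\zeta|y_j|^t&=t\,\zeta_j|y_j|^t,\\
\partial_\zeta|y_j-y_k|^r&=r\,\zeta_k|y_j-y_k|^r+r(\zeta_j-\zeta_k)\,y_j\,|y_j-y_k|^{r-2}(y_j-y_k).
\end{aligned}
\end{equation}
Take $\zeta=\eta$. By \eqref{weights} and Young's inequality,
$$\partial_\eta|y_j-y_k|^r\ge c\,\eta_j|y_j-y_k|^r-C\eta_j(w\tau_j)^{-r}|y_j|^r .$$
Summing over $j$ and $k\sim j$, we obtain
$$L^t\,X_i\cdot\nabla H=w^{-d}\partial_\eta H\ge c_2\langle e\rangle-C_2\cR=c_2(L^t-1)-C_2\cR,$$
where $c_2,C_2$ do not depend on $\kappa$. In \eqref{R} we choose first $\epsilon$ small and then $\kappa$ large, so that $C_2\cR\le c_2L^t/2$. This fixes $\kappa$ and proves (b).

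(c) Suppose that
\begin{equation}\label{zeta}
|\zeta_j|\le C\quad\text{and}\quad|\zeta_j-\zeta_k|\le\frac C{w\tau_j}\qquad\text{for all }j\sim k.
\end{equation}
Then \eqref{dilation} and Young's inequality give $|\partial_\zeta e_j|\le Ce_j+C(w\tau_j)^{-r}|y_j|^r$. With the first argument of $\Psi$ held fixed, it follows that
$$|\partial_\zeta\log\Psi(L,\cdot)|\le CL^{-t}\big(\langle e\rangle+\cR\big)\le C .$$
Differentiating the equation $\Psi(L_i(y),y)=1$ and using \eqref{monotone}, we get
\begin{equation}\label{logL}
|\partial_\zeta\log L_i|\le C .
\end{equation}
Now $X_i\cdot\nabla\log L_i=L^{-t}w^{-d}\,\partial_\eta\log L_i$. By \eqref{scale} and the chain rule,
$$\dv X_i=L^{-t}w^{-d}\Big(\sum_{j\in\Lambda}\eta_j+\partial_\xi\log L_i\Big),\qquad
\xi_j=\eta_j\Big(a\gamma-t-\frac{a(d+\gamma)}{\tau_j}\Big).$$
Both $\eta$ and $\xi$ satisfy \eqref{zeta}, by \eqref{weights}. Moreover $w\geq1$ and $w^{-d}\sum_j\eta_j\le C$. Hence (c) follows from \eqref{logL}.

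(d) Let $v\in\R^\Lambda$. By \eqref{row}, for every $i\in\Lambda$,
$$\Big|\sum_jL_i^{t-1}X_{ij}v_j\Big|\le C\big(\cM|v|^{r'}\big)_i^{1/r'} .$$
Since $2/r'>1$, the operator $\cM$ is bounded on $\ell^{2/r'}$. Therefore
$$\sum_{i\in\Lambda}\Big|\sum_jL_i^{t-1}X_{ij}v_j\Big|^2\le C\sum_i\big(\cM|v|^{r'}\big)_i^{2/r'}\le C\sum_jv_j^2 ,$$
which proves (d). \qed

\section{Conclusion}

For $1<t<p<r$, in every dimension and at every positive coupling, the $q$ Log-Sobolev constant of a marginal of $\nu$ is determined up to a bounded factor by counting sites in balls. Corollary \ref{cor} shows that (H0), (H1) and (H3) alone do not imply (LS$_q$) for a Gibbs measure, even if (H1) is assumed for windows of every finite length.

As an illustration, take $d=1$, $q=2$ and the Hamiltonian
$$\sum_i|x_i|^{3/2}+J\sum_i(x_i-x_{i+1})^4,\qquad J>0 .$$
Here $\sigma=4/5$. The law of $N$ consecutive spins satisfies the Log-Sobolev inequality with optimal constant of order $N^{4/5}$. The largest number of $k$-th powers in an interval of length $R\geq1$ is of order $R^{1/k}$. Hence, for a positive integer $k$, the joint law of the infinite sequence $(x_{n^k})_{n\ge1}$ satisfies the inequality if and only if $k\ge5$.

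The proof also shows what remains true for the whole measure when $1<t<2<r$. In the first inequality of \eqref{hwi} we can use
$$|\nabla_iF|\,|u_i|\le\delta\,\theta(u_i)+C_\delta\big(|\nabla_iF|^2+|\nabla_iF|^{t/(t-1)}\big),$$
and absorb the first term by Proposition \ref{transport}. Passing to the limit in $\Lambda$ gives, for $F\in C_b^1$,
$$\nu\Big(e^F\log\frac{e^F}{\nu e^F}\Big)\le C\,\nu\Big(e^F\sum_i\big(|\nabla_iF|^2+|\nabla_iF|^{t/(t-1)}\big)\Big).$$
This is a modified Log-Sobolev inequality of the type introduced in \cite{GGM}.

The argument uses the convexity of both potentials, and it uses $t>1$ in \eqref{gamma} and in the maximal inequality. It therefore does not cover the phase $|x|$, non-convex phases, or negative couplings.

\end{document}
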